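# Learning to signal with nonlinear reinforcement: a window of failure

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sender and a Receiver repeatedly play a signaling game with two equally likely states and two signals. They choose their moves from urns that are reinforced after each win. Argiento, Pemantle, Skyrms and Volkov proved that the players almost surely learn a common language. We ask how far this extends when a color with $k$ balls is drawn with probability proportional to $w(k)$, where $w(k)/k$ is nondecreasing. The answer is not monotone in $w$. Provided $w(k)/(k\log k)$ has a limit in $[0,\infty]$, learning fails with positive probability if and only if $w(k)$ eventually lies between positive multiples of $k\log\log k$ and $k\log k$. We also show that for $w(k)=k^\kappa$ with $\kappa>1$, the players almost surely learn to signal perfectly whenever there are at least as many signals as states, whatever the positive probabilities of the finitely many states.

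*MSC:* primary 60J20

*Keywords:* Urn model; Signaling game; Nonlinear reinforcement; Phase transition; Invariant measure

## 1. Introduction

### 1.1. Motivation

Urn models of learning are meant to explain how simple agents arrive at conventions. Such an explanation is more convincing if it does not depend on the exact rule that turns past successes into probabilities.

For signaling games, the basic theorem is due to Argiento, Pemantle, Skyrms and Volkov [1]. With two equally likely states, two signals, and probabilities proportional to ball counts, communication almost surely becomes perfect. Hu, Skyrms and Tarrès [7] treated arbitrary numbers of signals and equally likely states. They showed that the expected payoff converges, and that larger games have inefficient limits with positive probability. Kious and Tarrès [8] extended the analysis to networks. These results all concern linear reinforcement. Other rules have been explored by simulation [2,9], and the final section of [1] suggests that unequal state probabilities may call for a perturbed rule.

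In the theory of reinforced processes, the standard perturbation replaces a count $k$ by a weight $w(k)$. For a single urn, Rubin's theorem [6] says that one color is eventually drawn every time exactly when $\sum 1/w(k)<\infty$. One might therefore expect strong reinforcement to lock the players into early mistakes.

We show that the harmful weights are instead the slightly superlinear ones. The theorem of [1] first breaks down at order $k\log\log k$, and it holds again beyond order $k\log k$. The closest precedent is the work of Basdevant, Schapira and Singh [3], who found a transition at $k\log\log k$ for vertex-reinforced random walk on $\mathbb Z$. Our lower threshold comes from the same kind of summability condition as theirs.

### 1.2. The game and the urn scheme

There are $m$ states and $m'$ signals. At each play Nature independently chooses state $i$ with probability $p_i>0$. The Sender observes the state and picks a signal. The Receiver observes only the signal and guesses the state. The play is a win if the guess is correct.

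The Sender has an urn for each state and the Receiver has one for each signal. Every urn starts with one ball for each possible move. A win in state $i$ with signal $j$ adds a ball $j$ to the Sender's urn $i$ and a ball $i$ to the Receiver's urn $j$. As observed in [1], these two counts always agree. We call their common value $V_{ij}$ the **count** of the **cell** $(i,j)$.

Throughout, the weight function satisfies
$$
w(k)=k\,\ell(k),\qquad \ell \text{ nondecreasing},\qquad \ell(1)=1. \tag{1.1}
$$
The last condition is only a normalization. Put
$$
w_{ij}=w(V_{ij}),\qquad R_i=\sum_j w_{ij},\qquad C_j=\sum_i w_{ij}.
$$
In state $i$ the Sender sends $j$ with probability $w_{ij}/R_i$. On signal $j$ the Receiver guesses $i$ with probability $w_{ij}/C_j$. The scheme of [1] has $\ell\equiv1$.

### 1.3. Statement of results

A **line** is a row or column of the array $V$. Two distinct cells are **neighbors** if they share a line. Let $\mathsf{Learn}$ be the event that exactly $\min(m,m')$ cells have unbounded counts and no two of them are neighbors.

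Let $\mathrm{win}_n$ be the number of wins in the first $n$ plays. If the conditional probability of a win converges, then $\mathrm{win}_n/n$ has the same limit, by the strong law for martingales. In particular, when $m\le m'$, we have $\mathrm{win}_n/n\to1$ almost surely on $\mathsf{Learn}$.

Define
$$
\alpha=\liminf_{k\to\infty}\frac{\ell(k)}{\log\log k},\qquad \beta=\limsup_{k\to\infty}\frac{\ell(k)}{\log k}.
$$

**Theorem 1.1.** *Assume (1.1), $m=m'=2$ and $p_1=p_2=1/2$.*

(i) *If $\alpha=0$, then $\mathbb P(\mathsf{Learn})=1$.*

(ii) *If $2\beta<\alpha$, then $\mathrm{win}_n/n\to1/2$ with positive probability.*

(iii) *If $\beta=\infty$, then $\mathbb P(\mathsf{Learn})=1$.*

In cases (i) and (iii), symmetry gives each of the two languages probability $1/2$. Part (i) therefore contains the main theorem of [1], which our proof does not use.

**Corollary 1.2.** *In the setting of Theorem 1.1, suppose that $\ell(k)/\log k$ has a limit in $[0,\infty]$. Then $\mathbb P(\mathsf{Learn})<1$ if and only if there are $c_1,c_2>0$ such that*
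$$
c_1\,k\log\log k\le w(k)\le c_2\,k\log k\qquad\text{for all large }k .
$$

**Proof.** The displayed condition says that $\alpha>0$ and $\beta<\infty$. It is necessary by (i) and (iii). If it holds, then either $\beta=0$, or the limit is positive and $\alpha=\infty$. In both cases (ii) applies. $\square$

For example, take $w(k)=k(1+\log k)^\theta$. Learning is almost sure for $\theta=0$ and for $\theta>1$, but not for $0<\theta\le1$.

The second theorem concerns biased states and larger games.

**Theorem 1.3.** *Assume (1.1).*

(i) *If $m=m'=2$ and $\sum_k1/w(k)<\infty$, then $\mathbb P(\mathsf{Learn})=1$ for all positive $p_1,p_2$.*

(ii) *If $w(k)/k^\kappa$ is nondecreasing for some $\kappa>1$, then $\mathbb P(\mathsf{Learn})=1$ for all $m,m'$ and all positive $p_1,\dots,p_m$.*

(iii) *If $m=m'\ge3$, the states are equally likely, and $\beta<\infty$, then $\mathrm{win}_n/n\to(m-1)/m$ with positive probability.*

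For linear weights, (iii) is due to [7]. Thus the inefficient limit in (iii) survives for every weight satisfying (1.1) that is $O(k\log k)$, whereas $k^{1+\varepsilon}$ removes all inefficient limits of these games.

## 2. Relation to a birth process and an invariant measure

Let the plays occur at the times of a Poisson process of rate $m$, and put $\pi_i=mp_i$. The count of $e=(i,j)$ then increases by one at rate
$$
r_e=\frac{\pi_i\,w_e^2}{R_iC_j}. \tag{2.1}
$$
The conditional probability of winning a play is $\sum_e r_e/m$. We allow arbitrary positive integer starting counts. Each such state is reached from the usual one with positive probability.

We construct the chain as
$$
V_e(t)=V_e(0)+\Pi_e(H_e(t)),\qquad H_e(t)=\int_0^t r_e\,ds,
$$
where the $\Pi_e$ are independent Poisson processes of rate one. Almost surely, $V_e$ is unbounded exactly when $H_e$ is, and in that case $V_e/H_e\to1$. All time derivatives below are right derivatives.

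Call a cell a **leader** if its count is at least that of each neighbor. A leader has $r_e\ge\rho:=\min_i\pi_i/(mm')$. Since $V_e$ leaves each value at most once, every $g\ge0$ satisfies
$$
\mathbb E\int_0^\infty g(V_e)\,\mathbf 1\{e\text{ is a leader}\}\,dt\le\frac1\rho\sum_{k\ge V_e(0)}g(k). \tag{2.2}
$$

As is customary for reinforced walks [3,10], we measure counts on the scale $W(k)=\sum_{j=1}^{k-1}1/w(j)$. By (1.1), we have $W(2k)-W(k)\le1$ and
$$
\frac{\log(k/j)}{\ell(k)}\le W(k)-W(j)\le\frac{1+\log(k/j)}{\ell(j)}\qquad(j\le k). \tag{2.3}
$$
Define
$$
\tau_e(t)=W(V_e(0))+\int_0^t\frac{r_e}{w_e}\,ds,\qquad M_e=W(V_e)-\tau_e .
$$
Then $M_e$ is a martingale, and Doob's inequality gives
$$
\mathbb E\sup_tM_e(t)^2\le4\sum_{k\ge V_e(0)}k^{-2}. \tag{2.4}
$$

The next lemma replaces the usual arguments for nonconvergence to unstable equilibria. It is analogous to the path-independent bounds for reinforced walks of Cotar and Limic [4], which Cotar and Thacker [5] used to prove localization. Set
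$$
\mu(V)=\frac{\prod_iR_i\prod_jC_j}{\prod_e w_e^2},\qquad \Phi_e(V)=\mu(V)\,r_e(V).
$$

**Lemma 2.1** (*Occupation bound*). *Fix a starting state and a nonempty set $E$ of cells. Run the chain with only the cells of $E$ allowed to jump. There is a constant $A$ such that, for every state $V$, the expected time $G(V)$ spent at $V$ is at most $A\mu(V)$. Consequently, the probability that the chain ever leaves $V$ by a jump of $e$ is at most $A\Phi_e(V)$.*

**Proof.** For $e=(i,j)$,
$$
\Phi_e(V)=\pi_i\,\frac{\prod_{i'\ne i}R_{i'}\prod_{j'\ne j}C_{j'}}{\prod_{f\ne e}w_f^2}, \tag{2.5}
$$
which does not depend on $V_e$. Choose $A$ so that the bound holds at the starting state, and induct on the total count.

Write $V-e$ for $V$ with the count of $e$ lowered by one. For any other reachable state $V$, we compute the probability of visiting it in two ways:
$$
G(V)\sum_{e\in E}r_e(V)=\sum_{e\in E:\,V_e>V_e(0)}G(V-e)\,r_e(V-e).
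$$
By induction and (2.5), the right side is at most $A\sum_{e\in E}\Phi_e(V)=A\mu(V)\sum_{e\in E}r_e(V)$. This proves the first claim. The probability in the second claim is $G(V)r_e(V)$ for $e\in E$. $\square$

## 3. Probabilistic analysis of the two-state game

In this section $m=m'=2$, and $\pi_1=\pi_2=1$ unless stated otherwise. Name the cells
$$
a=(1,1),\qquad b=(1,2),\qquad c=(2,1),\qquad d=(2,2).
$$
Let $N=\sum_eV_e$, $T=\sum_ew_e$ and $Q=w_aw_d-w_bw_c$. Direct calculation gives
$$
w_{ij}=\frac{R_iC_j\pm Q}{T}, \tag{3.1}
$$
with the plus sign for $a,d$ and the minus sign for $b,c$. It also gives
$$
\tau_a'-\tau_b'=\frac{Q}{R_1C_1C_2}. \tag{3.2}
$$
Likewise, for any $e\in\{a,d\}$ and $f\in\{b,c\}$, the derivative $\tau_e'-\tau_f'$ is $Q$ divided by the weights of the three lines through $e$ or $f$.

Finally, substituting (3.1) into (2.1) yields
$$
r_a+r_b=\frac{R_1+\varphi R_2}{T},\qquad \varphi:=\frac{Q^2}{R_1R_2C_1C_2}, \tag{3.3}
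$$
and similarly for the other lines. The total jump rate is therefore $1+\varphi\in[1,2]$.

Let $N_1=V_a+V_b$ and $N_2=V_c+V_d$. Call a state **$K$-balanced** if $|W(N_1)-W(N_2)|\le K$ and the same holds for the two column counts. Our first lemma is a nonlinear version of the boundary estimate in [1, Proposition 3.4].

**Lemma 3.1.** *Almost surely there is a $K$ such that every visited state is $K$-balanced.*

**Proof.** Put $\delta_k=1/\ell(k)-1/\ell(k+1)\ge0$. If $u,v\ge1$ and $u+v=n$, then (1.1) and the Cauchy–Schwarz inequality give
$$
\frac1{w(n)}\le\frac1{w(u)+w(v)}\le\frac1{n^2}\left(\frac u{\ell(u)}+\frac v{\ell(v)}\right)\le\frac1{w(n)}+\frac2{n^2}\sum_{k<n}k\delta_k .
$$
Summed over $n$, the last term is at most $2\sum_k\delta_k\le2$.

Let $Z_i(t)$ be the sum, over the jumps in row $i$ up to time $t$, of the value of $1/R_i$ just before the jump. Since $W(N_i(0))=1$, the inequalities above give $|Z_i-W(N_i)|\le1$.

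By (3.3), we can write $Z_1-Z_2=Y+M$, where
$$
Y'=\frac\varphi T\left(\frac{R_2}{R_1}-\frac{R_1}{R_2}\right)
$$
and $M$ is a martingale. It is bounded in $L^2$ because $R_i\ge N_i$.

The process $Y$ is nonincreasing while $R_1\ge R_2$. When $R_1<R_2$, we have $R_1<w(N_2)$, so $N_1<2N_2$ and $Z_1-Z_2\le3$. The jumps of $Z_1$ are at most $1$. Going back to the last time at which $R_1<R_2$, or to time zero, we obtain
$$
Z_1(t)-Z_2(t)\le4+2\sup_s|M(s)|\qquad\text{for all }t.
$$
The other three bounds follow by symmetry. $\square$

The rest of the analysis falls into three propositions. Together they prove Theorem 1.1 and Theorem 1.3(i).

**Proposition 3.2** (*Learning below the window*). *If $\alpha=0$, then $\mathbb P(\mathsf{Learn})=1$.*

**Proposition 3.3** (*Failure inside the window*). *If $2\beta<\alpha$, then with positive probability $r_a\to1$ and $r_b,r_c,r_d\to0$.*

**Proposition 3.4** (*Learning above the window*). *Suppose either that $p_1=p_2$ and $\beta=\infty$, or that $p_1,p_2>0$ are arbitrary and $\sum_k1/w(k)<\infty$. Then $\mathbb P(\mathsf{Learn})=1$.*

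A heuristic explains the two thresholds. Suppose that $a$ has count $n$, that $b$ and $c$ trail it by a constant $q$ on the $W$-scale, and that $d$ has count $1$. Then $b$ and $c$ have counts of roughly $n\exp(-q\ell(n))$.

For this situation to persist, $b$ and $c$ must be small enough that the drift (3.2) is integrable. That requires $\ell$ to have order at least $\log\log n$. They must also be large enough that the rate $r_d\approx1/(w_bw_c)$ is integrable. That requires $\ell$ to have order at most $\log n$.

For the first proposition we need a criterion for learning. Let $\mathcal E_K$ be the event that, for all $t$,

- the state $V(t)$ is $K$-balanced;
- $|M_e(t)|\le K$ for all four cells;
- $K^{-1}\le N(t)/(1+t)\le K$.

By Lemma 3.1, (2.4) and the bounds on the total rate, $\mathbb P(\mathcal E_K)\to1$ as $K\to\infty$. Put
$$
\Gamma=\min(\tau_a,\tau_d)-\max(\tau_b,\tau_c).
$$

**Lemma 3.5.** *Almost surely on $\mathcal E_K$, if $\Gamma$ ever reaches $2K+10$, then $\mathsf{Learn}$ occurs.*

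**Proof.** While $\Gamma>2K$, both $V_a$ and $V_d$ exceed both $V_b$ and $V_c$. Then $Q>0$, and $\Gamma$ is nondecreasing by (3.2). Hence $\Gamma\ge2K+10$ from some time on.

It follows that $a$ and $d$ remain leaders, so $t/5\le V_a,V_d\le2t$ for large $t$. Also $W(V_a)-W(V_b)\ge10$, so (2.3) gives $V_b\le V_a\exp(-9)\le t/100$.

By (1.1),
$$
r_b\le\frac{w_b^2}{w_aw_d}\le\frac{V_b^2}{V_aV_d}.
$$
If $V_b$ were unbounded, this would give $H_b'\le26H_b^2/t^2$ for large $t$. Integrating $H_b'/H_b^2$ from $t$ to infinity would give $H_b(t)\ge t/26$, a contradiction. So $V_b$ is bounded, and likewise $V_c$. $\square$

**Proof of Proposition 3.2.** Fix $K$. Let $n\to\infty$ along a sequence on which $\ell(n)=o(\log L)$, where $L=\log n$. In this proof, $x\approx y$ means that $|\log(x/y)|=O(\ell(n))$, with a constant depending only on $K$. In particular, $x\approx y$ implies $x/y=L^{o(1)}$, uniformly.

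Let $\mathcal S$ be the set of $K$-balanced states with $\sqrt n\le N<n$. By (2.3), every line in such a state has count at least $\frac12N\exp(-K\ell(n))$. Thus on $\mathcal S$,
$$
R_i\approx C_j\approx T\approx N,\qquad w_e\approx V_e .
$$
By (3.1), we also have $w_a\approx w_d\approx N$ if $Q\ge0$, and $w_b\approx w_c\approx N$ if $Q\le0$.

Let $\mathcal B$ consist of the states of $\mathcal S$ in which
$$
\frac1{2\ell(n)}\le\frac{w_aw_d}{w_bw_c}\le2\ell(n).
$$
On $\mathcal B$ all four weights are $\approx N$, so $\mu\approx\Phi_e\approx N^{-4}$.

We apply Lemma 2.1 twice. First, at most $N^3$ states have total count $N$, so
$$
\mathbb E\int_0^\infty\frac{\mathbf 1\{V\in\mathcal B\}}{N}\,dt\le L^{o(1)}\sum_{N\ge\sqrt n}N^{-2}\longrightarrow0. \tag{3.4}
$$

Second, call a jump from a state of $\mathcal S$ a **crossing** if it moves between $\{Q\ge0\}$ and $\{Q<0\}$. A jump from $\mathcal S$ multiplies one weight by at most $2\ell(n)$, so every crossing starts in $\mathcal B$. There,
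$$
\Phi_e\le L^{o(1)}N^{-4}\le L^{o(1)}n^{-1/4}\prod_{f\ne e}V_f^{-7/6}.
$$
Since $Q$ is monotone in $V_e$, the other three counts determine at most one value of $V_e$ from which a jump of $e$ is a crossing. Summing over those three counts gives
$$
\mathbb P(\text{a crossing occurs})\le L^{o(1)}n^{-1/4}\longrightarrow0. \tag{3.5}
$$

Now suppose that $\mathcal E_K$ holds, that no crossing occurs, and that the integral in (3.4) is at most $1$. The times spent in $\mathcal S$ form an interval $[t_1,t_2)$, with $1+t_1\le K(\sqrt n+1)$ and $1+t_2\ge n/K$. For large $n$, therefore,
$$
\int_{t_1}^{t_2}\frac{\mathbf 1\{V\notin\mathcal B\}}N\,dt\ge\frac L{3K}.
$$

Exchanging the signals if necessary, assume that $Q\ge0$ throughout this interval. The four differences $\tau_e-\tau_f$, with $e\in\{a,d\}$ and $f\in\{b,c\}$, are then nondecreasing. Outside $\mathcal B$ we have $Q\ge w_aw_d/2$, so each has derivative at least $Q/T^3\approx1/N$. Consequently,
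$$
\Gamma(t_2)-\Gamma(t_1)\ge L^{1-o(1)}.
$$
At time $t_1$ we have $V_a\approx V_d\approx N$, so $\Gamma(t_1)\ge-O(\ell(n))$ by (2.3). For large $n$, Lemma 3.5 therefore applies at time $t_2$.

By (3.4) and (3.5), the part of $\mathcal E_K$ that we excluded has probability tending to zero. Hence $\mathbb P(\mathcal E_K\setminus\mathsf{Learn})=0$ for every $K$. $\square$

**Proof of Proposition 3.3.** Choose $0<q_1<q<q_2$ with $q_1\alpha>1$ and $q_2\beta<1/2$. There are then $\gamma_1>1$ and $\gamma_2\in(0,1/2)$ such that, for all large $k$,
$$
q_1\ell(k)\ge\gamma_1\log\log k,\qquad q_2\ell(k)\le\gamma_2\log k.
$$
Since $\beta<\infty$, the function $W$ is unbounded. For large $k$, let $k'$ be the least integer with $W(k')\ge W(k)+q$, and start from
$$
(V_a,V_b,V_c,V_d)=(k',k,k,1).
$$
The two gaps $W(V_a)-W(V_b)$ and $W(V_a)-W(V_c)$ start in $[q,q+1/k]$. Let $\sigma$ be the first time that $d$ jumps or a gap leaves $[q_1,q_2]$.

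Before $\sigma$, the cell $a$ is a leader. For $e\in\{b,c\}$, the two inequalities in (2.3) give
$$
\gamma_1\log\log V_e-1\le\log(V_a/V_e)\le\gamma_2\log V_a .
$$
Hence
$$
V_e\ge V_a^{1-\gamma_2},\qquad \frac{w_e}{w_a}\le\frac{V_e}{V_a}=O\big((\log V_a)^{-\gamma_1}\big). \tag{3.6}
$$
Since $w_d=1$, it follows that $r_d\le V_a^{-2+2\gamma_2}$. By (3.2),
$$
|\tau_a'-\tau_b'|\le\frac{w_a+w_bw_c}{w_a^2w_b}=O\left(\frac1{V_a(\log V_a)^{\gamma_1}}\right),
$$
and the same bound holds for $|\tau_a'-\tau_c'|$. The implied constants do not depend on $k$.

All these bounds are summable over the values of $V_a$. By (2.2), the probability that $d$ jumps at $\sigma$ tends to zero as $k\to\infty$. So do the expected total variations of $\tau_a-\tau_b$ and $\tau_a-\tau_c$ up to time $\sigma$. By (2.4), the suprema of $|M_a|,|M_b|,|M_c|$ tend to zero in probability. Thus $\mathbb P(\sigma=\infty)\to1$.

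On $\{\sigma=\infty\}$ we have $V_a\to\infty$, and (3.6) gives $r_a\to1$ and $r_b,r_c,r_d\to0$. The chosen starting state is reached with positive probability, which finishes the proof. $\square$

**Proof of Proposition 3.4.** If $\sum_k1/w(k)<\infty$, then $\beta=\infty$, and every state is $K$-balanced for $K=W(\infty)$. In the other case Lemma 3.1 applies. It therefore suffices to fix $K$ and prove that $\mathsf{Learn}$ holds almost surely on the event $\mathcal D_K$ that all visited states are $K$-balanced.

Let $k\to\infty$ along a sequence on which $\ell(k)/\log k\to\infty$. Put $u=w(k)\ge k$ and $h=\lceil u^6\rceil$. Since $\log u=\log k+\log\ell(k)$,
$$
\varepsilon:=\sum_{j=k}^h\frac1{w(j)}\le\frac{\log h}{\ell(k)}\longrightarrow0.
$$
Call a cell **large** if its count is at least $k$. Let $\sigma$ be the first time two neighbors are both large. Let $\zeta$ be the first time some count reaches $h$; this time is almost surely finite.

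*Step 1: $\mathbb P(\mathcal D_K,\ \sigma\le\zeta)\to0$.* At time $\sigma$ a cell becomes large next to a cell that is already large. There are eight ordered pairs of neighbors, and they are treated identically. Suppose that $b$ jumps from $k-1$ to $k$ while $k\le V_a\le h$.

The cell $c$ is not yet large, so $C_1\le2w_a$. Let $x\le y$ be the counts of $c$ and $d$ in increasing order. By (2.5),
$$
\Phi_b=\frac{\pi_1R_2C_1}{(w_aw_cw_d)^2}\le\frac{4\pi_1}{w(V_a)\,w(y)\,w(x)^2}.
$$
We have $y\le h$, and in a $K$-balanced state
$$
W(y)\ge W(N_2)-1\ge W(k)-K-1.
$$
The sum of $1/w(y)$ over the possible $y$ is thus at most $K+1+\varepsilon$. The sum of $1/w(V_a)$ is $\varepsilon$, and $\sum_xw(x)^{-2}\le2$. Lemma 2.1 now bounds the probability by $O(\varepsilon(K+1+\varepsilon))$, which tends to zero.

*Step 2: if $\zeta<\sigma$, the opposite cell grows too.* Relabel so that the first large cell is $a$. From the time it becomes large until $\sigma$, the cells $b$ and $c$ have counts below $k$. During this period,
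$$
r_a\ge\rho,\qquad r_d\ge\frac{\pi_2}{(1+u)^2}\ge\frac{\rho}{u^2}.
$$
The total rate is at most $2$. So each jump in this period belongs to $a$ with conditional probability at least $\rho/(2u^2)$, and the same is true of $d$.

If $\zeta<\sigma$, at least $h-k$ of these jumps occur by time $\zeta$. Comparison with a binomial variable whose mean has order $u^4$ gives
$$
\mathbb P\big(\zeta<\sigma,\ \min(V_a(\zeta),V_d(\zeta))<u^3\big)\to0.
$$

*Step 3: the other two cells stop.* Start from any state with $V_b,V_c<k$ and $V_a,V_d\ge u^3$. Until $b$ or $c$ next jumps, both $a$ and $d$ are leaders, and
$$
r_b+r_c\le\frac{2u^2}{V_aV_d}\le u^2\big(V_a^{-2}+V_d^{-2}\big).
$$
By (2.2), the probability that $b$ or $c$ ever jumps is $O(1/u)$. If neither does, $\mathsf{Learn}$ occurs almost surely.

Apply Step 3 at time $\zeta$ and let $k\to\infty$. Together with Steps 1 and 2, this gives $\mathbb P(\mathcal D_K\setminus\mathsf{Learn})=0$. $\square$

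## 4. More states and more signals

We first prove Theorem 1.3(ii), so assume that $w(k)/k^\kappa$ is nondecreasing, with $\kappa>1$.

Let $E$ be a set of $\nu\ge2$ cells that is connected under the neighbor relation. Run the chain from an arbitrary state with only the cells of $E$ allowed to jump. Let $\mathcal U$ be the event that all counts in $E$ are unbounded.

**Lemma 4.1.** *Almost surely on $\mathcal U$, $\liminf_{t\to\infty}V_e(t)/t>0$ for every $e\in E$.*

**Proof.** We consider only times so late that, for every $e\in E$, we have $H_e/2\le V_e\le2H_e$ and $V_e$ exceeds all counts outside $E$. Put $x_e=H_e/t$, so that $tx_e'=r_e-x_e$.

If $e,f\in E$ are neighbors and $x_e\le x_f/4$, then $V_e\le V_f$ and
$$
r_e\le m\,\frac{w_e}{w_f}\le m\left(\frac{4x_e}{x_f}\right)^\kappa. \tag{4.1}
$$
Given $\varepsilon>0$, choose $\delta=\delta(\varepsilon)\in(0,\varepsilon/4)$ with $m(4\delta/\varepsilon)^\kappa<\delta$. Then (4.1) has the following consequence:

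$(*)$ While some neighbor $f\in E$ of $e$ has $x_f\ge\varepsilon$, the quantity $x_e$ cannot cross the level $\delta(\varepsilon)$ upward.

We first find one cell that grows linearly. For $0\le j\le\nu$ put $s_j=\rho\,\nu^{j-\nu-1}$. Let $\delta_0=s_0/4$ and $\delta_j=\delta(\delta_{j-1})$. Say that $F\subseteq E$ is **$j$-sealed** at a given time if

- $|F|\le j$;
- $\sum_{e\in F}x_e\ge s_j$;
- $x_f\le\delta_j$ for every $f\in E\setminus F$ with a neighbor in $F$.

No set is $0$-sealed. On the other hand, $E$ always contains a leader, so $\liminf\sum_{e\in E}x_e\ge\rho>s_\nu$. Hence $E$ is $\nu$-sealed at all late times.

Suppose $F$ is $j$-sealed at time $t$. Let $t'\ge t$ be the first time at which $\min_{e\in F}x_e\le\delta_{j-1}$. We claim that $F$ stays $j$-sealed up to and including $t'$. The third condition persists by $(*)$. Moreover, whenever $F$ is $j$-sealed,
$$
\max_{e\in F}x_e\ge s_j/\nu=s_{j-1}\ge4\delta_0 ,
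$$
so the cell of $F$ with the greatest count is a leader. Thus $\sum_{e\in F}r_e\ge\rho>s_j$, and the second condition persists too.

If $t'<\infty$, then $\{e\in F:x_e(t')>\delta_{j-1}\}$ is $(j-1)$-sealed at time $t'$. Indeed, it omits a cell of $F$, it contains a cell with $x_e\ge s_{j-1}$, and each of its outside neighbors in $E$ has $x_f\le\delta_{j-1}$. This descent cannot reach $j=0$. So at some stage $t'=\infty$, and some cell $f$ has $\liminf x_f>0$.

We now spread this property through $E$. Suppose $x_f\ge\varepsilon$ at all late times, and let $e\in E$ be a neighbor of $f$ with $\liminf x_e=0$. By $(*)$, eventually $x_e\le\delta(\varepsilon)$. Then (4.1) gives $H_e'=O((H_e/t)^\kappa)$.

Integrating $H_e'/H_e^\kappa$ from $t$ to infinity, and using $H_e\to\infty$, gives $H_e(t)^{1-\kappa}=O(t^{1-\kappa})$. This contradicts $\liminf x_e=0$. Since $E$ is connected, the lemma follows. $\square$

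**Lemma 4.2.** $\mathbb P(\mathcal U)=0$.

**Proof.** For $\varepsilon>0$, let $\mathcal S_t$ be the set of reachable states with $\varepsilon t\le V_e\le3mt$ for all $e\in E$. It has $O(t^\nu)$ elements.

Since $E$ is connected, it meets at most $\nu+1$ lines. Assign each of these lines to a cell of $E$ of greatest weight on it. The weight of the line is at most a constant times the weight of that cell. All other lines, and all cells outside $E$, contribute constant factors to $\mu$.

If $n_e$ lines are assigned to $e$, then $n_e\le2$ and $\sum_{e\in E}(2-n_e)\ge\nu-1$. Hence on $\mathcal S_t$,
$$
\mu=O\Big(\prod_{e\in E}w_e^{\,n_e-2}\Big)=O\big(t^{-\kappa(\nu-1)}\big).
$$
By Lemma 2.1 and Markov's inequality, the probability of spending all of $[t,2t]$ in $\mathcal S_t$ is $O(t^{(1-\kappa)(\nu-1)})$, which tends to zero.

On $\mathcal U$, Lemma 4.1 provides a rational $\varepsilon>0$ for which this happens for all large $t$. Therefore $\mathcal U$ has probability zero. $\square$

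**Proof of Theorem 1.3(ii).** Return to the full chain. Suppose that, with positive probability, the set of unbounded cells has a connected component with at least two elements.

Every bounded cell eventually stops jumping. By countability and the Markov property, there are therefore a connected set $E$ with $|E|\ge2$ and a starting state for which the following event has positive probability: all counts in $E$ are unbounded, and no neighbor of $E$ outside $E$ ever jumps.

The rates of cells in $E$ depend only on $E$ and its neighbors. On this event, the counts in $E$ thus agree with those of the restricted chain driven by the same Poisson processes. This contradicts Lemma 4.2. So almost surely no two unbounded cells are neighbors.

If there were fewer than $\min(m,m')$ unbounded cells, some row and some column would contain none. The cell at their intersection would then have a rate bounded away from zero, by (2.1). It would be unbounded, a contradiction. $\square$

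**Proof of Theorem 1.3(iii).** Now $\beta<\infty$, $m=m'\ge3$, and every $\pi_i$ equals $1$. Choose $q>0$ and $\gamma\in(0,1/2)$ with $q\ell(k)\le\gamma\log k$ for all large $k$. Consider the $m-1$ blocks
$$
\{(1,1),(2,1)\},\qquad\{(3,2),(3,3)\},\qquad\{(i,i)\}\quad(4\le i\le m).
$$
Every line meets exactly one block. Start the block cells at a large count $k$ and all other cells at $1$. Let $\sigma$ be the first time that a cell outside the blocks jumps, or that two values $W(V_e)$ in one block differ by more than $q$.

Before $\sigma$, a largest cell in each block is a leader. If its count is $j$, then (2.3) shows that any other count in that block is at least $j^{1-\gamma}$. Let $\Xi$ be the sum of $V_e^{-2}$ over the block cells. By (2.2),
$$
\mathbb E\int_0^\sigma\Xi\,dt=O\Big(\sum_{j\ge k}j^{-2+2\gamma}\Big)\longrightarrow0\qquad(k\to\infty).
$$

Before $\sigma$, each cell outside the blocks has rate at most $\Xi$. If $\{e,f\}$ is a block whose common line has weight $S$, then
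$$
\tau_e'=\frac1S\cdot\frac{w_e}{w_e+m-1},
$$
and similarly for $f$. Hence $|\tau_e'-\tau_f'|\le m\,\Xi$. Together with (2.4), these bounds give $\mathbb P(\sigma=\infty)\to1$.

On $\{\sigma=\infty\}$ the total rate of each block tends to $1$, and all other rates tend to $0$. The probability of a win therefore tends to $(m-1)/m$. The chosen starting state is reached with positive probability. $\square$

## 5. Discussion

Among weights satisfying (1.1), Theorem 1.1 leaves open only the case $0<\alpha\le2\beta<\infty$. Such a function $\ell$ has order $\log\log k$ along one subsequence and order $\log k$ along another. We have not treated sublinear weights.

The upper edge of the window differs from Rubin's threshold. A weight of order $k\log k\log\log k$ has $\sum1/w(k)=\infty$, so an isolated urn would draw both colors forever. In the fair two-state game it nevertheless gives almost sure learning. What matters in the proof is that trailing cells are small enough for the unused pairing of a state and a signal to be tried.

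For games with at least three equally likely states and as many signals, Theorem 1.3 shows that no weight satisfying (1.1) of order at most $k\log k$ guarantees learning, while $k^{1+\varepsilon}$ does. The power condition is needed for Lemma 4.1, where it forces neighboring unbounded cells to grow at comparable speeds.

**Problem.** Under (1.1), does $\sum_k1/w(k)<\infty$ imply $\mathbb P(\mathsf{Learn})=1$ for all numbers of states and signals?
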